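\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,comma]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm E}
\newcommand{\df}{\,\mathrm d}
\newcommand{\Qb}{\bar Q}

\title{Threshold and Barrier Dividend Policies for Piecewise-Deterministic Compound Poisson Risk Models: Beyond Exponential Claims, with a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal dividends in a compound Poisson risk model whose premium rate $g$ is a positive, locally Lipschitz function of the surplus, with $\limsup_{x\to\infty}g(x)/x$ below the discount rate $\delta$. Feng, Volkmer, Zhang and Zhu proved the optimality of threshold and barrier strategies for exponential claims under a strict differential inequality on $g$. We give a monotonicity condition on $g$ and a general claim density $f$ under which a barrier strategy is optimal for unrestricted payments and a threshold strategy is optimal for every cap on the dividend rate. It holds, for instance, if the claim tail $\Qb$ is log-convex and $(\delta-g')/\Qb$ is nondecreasing. We also prove a converse. If $f$ is log-convex and $g'\le\delta$, then a barrier strategy is optimal for all claim intensities and all premium rates $g+c$, $c\ge0$, if and only if $(\delta-g')/f$ is nondecreasing. The same holds for threshold strategies when the cap also ranges over $(0,\infty)$. For exponential claims and $g\in C^2$, the assumption $g'\le\delta$ can be dropped, and the exact condition is the non-strict form of the earlier inequality.
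\end{abstract}

\section{Introduction}

Since \cite{DF}, an insurance company has often been valued by the largest expected present value of the dividends it can pay before ruin. In the restricted payment scheme the dividend rate is capped. The natural candidate is then a threshold strategy, which pays at the cap above some level and pays nothing below it. For exponential claims its optimality was shown by \cite{GS} in the Cram\'er--Lundberg model and by \cite{FW} in the model with constant interest. \cite{KLP} proved it for spectrally negative L\'evy processes with a completely monotone jump density.

In the unrestricted payment scheme the candidate is a barrier strategy, which pays out everything above some level. It need not be optimal \citep{AM}. For spectrally negative L\'evy processes it is optimal if the jump density is completely monotone \citep{Lo}, if that density is log-convex \citep{KRS}, or if the jump tail is log-convex \citep{LR}. These results rest on the theory of scale functions and require a drift that does not depend on the surplus. With constant interest, \cite{AT} obtained an optimal band strategy in general and an optimal barrier for exponential claims.

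\cite{FVZZ} treated both schemes in the piecewise-deterministic compound Poisson (PDCP) model, where the premium rate is a function $g$ of the surplus. Their main results (Theorems 2.5 and 3.7 of the arXiv version) concern exponential claims with mean $1/\alpha$ and $g\in C^2$ with
\begin{equation}\label{old}
\sup_{x\ge0}\{g''(x)+\alpha g'(x)-\alpha\delta\}<0 ,
\end{equation}
where $\delta$ is the discount rate. A barrier strategy is then optimal. A threshold strategy is optimal if, in addition, the cap is below $\inf g$ and a further inequality holds at the origin. For general claims, \cite{MP} gave criteria for barrier optimality in terms of the solution of an integro-differential equation. They also stated two conditions directly on the premium and the claim density, but Section~\ref{counter} shows that these two conditions are not sufficient as stated. This leaves two questions. What replaces \eqref{old} for other claim distributions, and how far is \eqref{old} from being necessary?

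Our contributions, under the standing assumptions of Section~\ref{model}, are as follows.
\begin{enumerate}
\item We introduce an explicit condition (C) on the premium and the claim distribution. Under (C), both value functions are concave, a threshold strategy is optimal for every cap, and a barrier strategy is optimal without a cap (Theorems~\ref{thr} and~\ref{bar}). Condition (C) is implied by \eqref{old} in the exponential case. It also allows heavy-tailed claims and nonsmooth premiums (Proposition~\ref{cases}).

\item We determine exactly when these strategies remain optimal as the claim intensity, an additive constant in the premium, and the cap vary (Theorem~\ref{conv}). For a log-convex claim density $f$ and $g'\le\delta$, this happens if and only if $(\delta-g')/f$ is nondecreasing. For exponential claims and $g\in C^2$, it happens if and only if $g''+\alpha g'\le\alpha\delta$.

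\item The sufficiency proof uses neither a reduction to an ordinary differential equation nor Laplace transforms. It adapts the envelope method of \cite{ALL}. The claim term of the Hamilton--Jacobi--Bellman (HJB) equation need not preserve concavity, and we replace that property by a unimodality property (Lemma~\ref{uni}).
\end{enumerate}

Two recent papers give characterizations in other settings. \cite{Sa} characterizes barrier optimality for a given one-dimensional diffusion. \cite{Mi} asks, as we do, for optimality at all parameter values, and shows that in renewal models with constant premium this singles out the exponential law among claim laws with continuous nondecreasing hazard rate.

Section~\ref{model} sets up the problem. Sections~\ref{res} and~\ref{unres} treat the restricted and unrestricted schemes, and Section~\ref{nec} proves the converse. Section~\ref{ex} contains three examples and Section~\ref{concl} some closing remarks. Two technical lemmas and one routine proof are in the Appendix.

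We write $a\wedge b=\min\{a,b\}$, $a^+=\max\{a,0\}$ and $(K*z)(x)=\int_0^xK(x-y)z(y)\df y$. For a concave function, a prime denotes the right derivative. Inequalities and monotonicity statements that involve $f$ or $g'$ are meant outside a Lebesgue null set. Log-convex and log-concave functions are understood to be positive on $(0,\infty)$.

\subsection{Problem Formulation}\label{model}

Claims arrive according to a Poisson process $N$ with rate $\lambda>0$. Their sizes $Y_1,Y_2,\dots$ are positive, i.i.d.\ and independent of $N$, with distribution function $Q$, density $f$ and tail $\Qb=1-Q$. The filtration is the usual augmentation of the one generated by the claims. Throughout, $\delta>0$ and
\begin{equation}\label{growth}
g:[0,\infty)\to(0,\infty)\text{ is locally Lipschitz},\qquad \limsup_{x\to\infty}g(x)/x<\delta .
\end{equation}
Thus $g(x)\le C+\rho x$ for some $C>0$ and $\rho\in(0,\delta)$.

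A dividend strategy is an adapted, nondecreasing, c\`adl\`ag process $D$ with $D_{0-}=0$. The surplus and the ruin time are
\[
X_t=x+\int_0^tg(X_s)\df s-\sum_{i=1}^{N_t}Y_i-D_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.
\]
The strategy is admissible if dividends never cause ruin and stop at ruin; a claim is settled before any simultaneous dividend. Put
\[
J(x,D)=\E_x\int_{[0,\tau)}e^{-\delta t}\df D_t .
\]
Let $V(x)$ be the supremum of $J(x,D)$ over admissible $D$. Given a cap $u_0>0$, let $V_R(x)$ be the supremum over admissible $D$ with $\df D_t=u_t\df t$ and $0\le u_t\le u_0$. A payment rule is \emph{optimal} if it attains the relevant supremum for every $x\ge0$.

Let $K=\delta+\lambda\Qb$ and define
\begin{equation}\label{M}
M\varphi(x)=(\lambda+\delta)\varphi(x)-\lambda\int_0^x\varphi(x-y)\df Q(y)=\varphi(0)K(x)+(K*\varphi')(x).
\end{equation}
The second expression is valid for locally absolutely continuous $\varphi$.

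Suppose that $\varphi\in C^1[0,\infty)$, or that $\varphi$ is concave and locally Lipschitz and $D$ is absolutely continuous. Set $\varphi=0$ on $(-\infty,0)$ and let $D^c$ be the continuous part of $D$. For bounded stopping times $\sigma\le\tau$, Dynkin's formula reads
\begin{equation}\label{dyn}
\begin{aligned}
\varphi(x)=\E_x\Big[&e^{-\delta\sigma}\varphi(X_\sigma)+\int_0^\sigma e^{-\delta t}(M\varphi-g\varphi')(X_t)\df t+\int_0^\sigma e^{-\delta t}\varphi'(X_t)\df D^c_t\\
&+\sum_{0\le t\le\sigma}e^{-\delta t}\{\varphi(X_t+\Delta D_t)-\varphi(X_t)\}\Big].
\end{aligned}
\end{equation}
It follows from the chain rule between claims and compensation of the claims, since $X$ is bounded above by a constant on each bounded time interval. In the concave case the chain rule holds almost everywhere, because a Lipschitz path meets the countably many corners of $\varphi$ with nonzero velocity at only countably many times.

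For continuous $\Phi$, the Volterra equation $gz=\Phi+K*z$ has exactly one continuous solution. It is the sum of a locally uniformly convergent Neumann series with positive kernel. Hence
\begin{equation}\label{pos}
\Phi\ge0\text{ on }[0,L]\quad\Longrightarrow\quad z\ge\Phi/g\text{ on }[0,L].
\end{equation}
Taking $\Phi=K$, we obtain a unique $W\in C^1[0,\infty)$ with
\begin{equation}\label{W}
gW'=MW,\qquad W(0)=1 .
\end{equation}
It satisfies $W'>0$ and $W'(0)=(\lambda+\delta)/g(0)$.

Finally, put
\[
\Gamma(x)=\delta+\lambda\Qb(x)-g'(x).
\]

\noindent\textbf{Condition (C).} \emph{There is a function $k:(0,\infty)\to(0,\infty)$ such that}
\begin{itemize}
\item[(C1)] \emph{for each $y>0$, the function $x\mapsto\{Q(x)-Q(x-y)\}/k(x)$ is nonincreasing on $(y,\infty)$;}
\item[(C2)] \emph{$\Gamma^+/k$ is nondecreasing on $(0,\infty)$.}
\end{itemize}
If $g\in C^1$ and $\Gamma>0$, condition (C) says simply that $\{Q(x)-Q(x-y)\}/\Gamma(x)$ is nonincreasing in $x>y$ for every $y>0$.

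\section{Restricted Payment Scheme}\label{res}

Fix any $u_0>0$. The \emph{threshold strategy} at level $d\ge0$ pays at rate $0$ when $X_t<d$, at rate $u_0$ when $X_t>d$, and at rate $u_0\wedge g(d)$ when $X_t=d$. If $g(d)\le u_0$, the surplus rests at $d$ until the next claim. Otherwise it passes through $d$.

\subsection{The HJB Equation and Optimal Strategies}

The HJB equation is $H(x,v'(x))=Mv(x)$, where
\[
H(x,a)=\max_{0\le u\le u_0}\{(g(x)-u)a+u\}=ag(x)+u_0(1-a)^+ .
\]
We construct a solution with the first-jump operator of piecewise-deterministic control \citep{Da}. Let $\mathcal E$ be the set of continuous nondecreasing functions from $[0,\infty)$ to $[0,u_0/\delta]$, with the uniform metric. For $\varphi\in\mathcal E$ put $R_\varphi(x)=\lambda\int_0^x\varphi(x-y)\df Q(y)$ and
\begin{equation}\label{T}
T\varphi(x)=\sup_u\int_0^\infty e^{-(\lambda+\delta)t}\{u(t)+R_\varphi(\xi(t))\}\df t .
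\end{equation}
The supremum is over measurable $u:[0,\infty)\to[0,u_0]$ for which the solution of $\xi'=g(\xi)-u$, $\xi(0)=x$, stays nonnegative. The next lemma is proved in the Appendix.

\begin{lem}\label{fix}
The operator $T$ is a contraction of $\mathcal E$ with constant $\lambda/(\lambda+\delta)$. Its fixed point $v$ is locally Lipschitz and has the following properties.
\begin{itemize}
\item[(a)] If $x\ge0$ and $v(z)\le v(x)+a(z-x)+o(|z-x|)$ as $z\to x$ in $[0,\infty)$, then $H(x,a)\ge Mv(x)$.
\item[(b)] If $x>0$ and $v(z)\ge v(x)+a(z-x)+o(|z-x|)$ as $z\to x$, then $H(x,a)\le Mv(x)$.
\end{itemize}
\end{lem}

\begin{thm}\label{thr}
Assume \eqref{growth} and (C), and let $u_0>0$.
\begin{itemize}
\item[(i)] The value function $V_R$ is concave and is the fixed point of $T$. The threshold strategy at
\begin{equation}\label{d}
d=\min\{x\ge0:V_R(0)W'(x)\le1\}
\end{equation}
is optimal. If $d>0$, then $V_R=W/W'(d)$ on $[0,d]$.
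\item[(ii)] Suppose also that $u_0<\inf g$. Let $\tilde X$ and $\tilde\tau$ be the surplus and the ruin time when dividends are always paid at rate $u_0$. Then
\[
d=\min\{z\ge0:\Theta(z)\le1\},\qquad \Theta(z)=u_0\,\E_0\int_0^{\tilde\tau}e^{-\delta t}\,W'(\tilde X_t\wedge z)\df t .
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) By Lemma~\ref{fix}, the fixed point $v$ satisfies the hypotheses of Lemma~\ref{env} on $[0,\infty)$ with $h(a)=u_0(1-a)^+$. So $v$ is concave. At each $x>0$ where $v$ is differentiable, Lemma~\ref{fix} gives
\begin{equation}\label{hjb}
H(x,v'(x))=Mv(x).
\end{equation}
By right continuity, \eqref{hjb} holds for all $x\ge0$.

Let $d=\inf\{x\ge0:v'(x)\le1\}$, which is finite because $v$ is bounded. Then $v'>1$ on $[0,d)$ and $v'\le1$ on $[d,\infty)$. Hence $v(x)-x$ is maximal at $d$, and Lemma~\ref{fix}(a) with $a=1$ gives
\begin{equation}\label{atd}
Mv(d)\le g(d).
\end{equation}
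If $g(d)\le u_0$, the constant control $u=g(d)$ in \eqref{T} gives $(\lambda+\delta)v(d)\ge g(d)+R_v(d)$. In that case \eqref{atd} is an equality.

For an admissible rate $u_t\in[0,u_0]$, formula \eqref{dyn} with $\sigma=\tau\wedge n$ gives
\begin{equation}\label{dynR}
v(x)=\E_x\Big[e^{-\delta\sigma}v(X_\sigma)+\int_0^\sigma e^{-\delta t}\{Mv(X_t)-(g(X_t)-u_t)v'(X_t)\}\df t\Big].
\end{equation}
The first term lies between $0$ and $e^{-\delta n}u_0/\delta$. By \eqref{hjb}, the expression in braces is at least $u_t$. For the threshold strategy at $d$ it equals $u_t$. This follows from the equality in \eqref{atd} when $X_t=d$ and $g(d)\le u_0$, and from \eqref{hjb} in all other cases. Letting $n\to\infty$ shows that $v=V_R$ and that this strategy is optimal.

On $[0,d)$, equation \eqref{hjb} reads $gv'=Mv$. By uniqueness for the Volterra equation, $v=v(0)W$ on $[0,d]$. Thus $v(0)W'>1$ on $[0,d)$. Also $Mv(d)=v(0)g(d)W'(d)$, so \eqref{atd} gives $v(0)W'(d)\le1$. This proves \eqref{d}. If $d>0$, continuity gives $v(0)W'(d)=1$.

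(ii) Take $x=0$ and $u_t\equiv u_0$ in \eqref{dynR}. By \eqref{hjb},
\[
v(0)=u_0\,\E_0\int_0^{\tilde\tau}e^{-\delta t}\max\{v'(\tilde X_t),1\}\df t .
\]
If $d=0$, this gives $\Theta(0)=v(0)W'(0)\le1$. If $d>0$, then $\max\{v'(x),1\}=v(0)W'(x\wedge d)$, so $\Theta(d)=1$. Now let $z<d$. Since $W'$ is nonincreasing on $[0,d]$ and $W'(z)>W'(d)$, we have $W'(x\wedge z)\ge W'(x\wedge d)$, strictly for $x\ge d$. With positive probability $\tilde X$ spends positive time above $d$ before ruin. Hence $\Theta(z)>1$.
\end{proof}

Part (ii) locates the threshold without knowledge of $V_R$. It plays the role of the pasting equation in \cite{FVZZ} and of the scale function equation in \cite{KLP}.

\subsection{Classes of Claim Distributions}

\begin{prop}\label{cases}
Each of the following implies (C).
\begin{itemize}
\item[(a)] $f$ is log-convex and $(\delta-g')/f$ is nondecreasing.
\item[(b)] $\Qb$ is log-convex and $(\delta-g')/\Qb$ is nondecreasing.
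\item[(c)] $f$ and $g'+\lambda Q$ are nonincreasing.
\item[(d)] $Q$ is log-concave and $(\delta+\lambda-g')/Q$ is nondecreasing.
\end{itemize}
\end{prop}

\begin{proof}
For $s>0$, the ratio $p(x+s)/p(x)$ is nondecreasing in $x$ if $p$ is log-convex, and nonincreasing if $p$ is log-concave. In case (a), take $k=f$ and note that
\[
\frac{Q(x)-Q(x-y)}{f(x)}=\int_0^y\frac{f(x-s)}{f(x)}\df s,\qquad
\frac{\Gamma(x)}{f(x)}=\frac{\delta-g'(x)}{f(x)}+\lambda\int_0^\infty\frac{f(x+s)}{f(x)}\df s .
\]
In case (b), take $k=\Qb$. The two ratios are $\Qb(x-y)/\Qb(x)-1$ and $(\delta-g')/\Qb+\lambda$. In case (c), take $k=1$. In case (d), take $k=Q$. The two ratios are $1-Q(x-y)/Q(x)$ and $(\delta+\lambda-g')/Q-\lambda$. In every case (C1) holds and $\Gamma/k$ is nondecreasing, which implies (C2).
\end{proof}

\begin{rem}\label{compare}
For smooth data, the condition on $g$ in (b) reads $g''+r(g'-\delta)\le0$, where $r=f/\Qb$ is the hazard rate. For exponential claims, (a) and (b) both become $g''+\alpha g'\le\alpha\delta$. Moreover, \eqref{old} gives $(e^{\alpha x}(g'-\delta))'\le-\varepsilon e^{\alpha x}$ for some $\varepsilon>0$, so $\limsup_{x\to\infty}g'(x)<\delta$. Thus \eqref{old} implies both (C) and the growth bound in \eqref{growth}.
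\end{rem}

\section{Unrestricted Payment Scheme}\label{unres}

The \emph{barrier strategy} at level $b\ge0$ pays $(x-b)^+$ at time $0$. Afterwards it pays at rate $g(b)$ while $X_t=b$, and nothing otherwise. Define the $C^1$ function
\[
V_b(x)=\frac{W(x\wedge b)}{W'(b)}+(x-b)^+,\qquad x\ge0 .
\]
The following facts are standard in form and do not use (C).

\begin{lem}\label{basic}
\begin{itemize}
\item[(a)] The barrier strategy at $b$ has value $V_b$.
\item[(b)] If $\varphi\in C^1[0,\infty)$ satisfies $\varphi\ge0$, $\varphi'\ge1$ and $g\varphi'\le M\varphi$, then $V\le\varphi$. In particular, $V(x)\le x+C/\delta$.
\item[(c)] $W'(x)\to\infty$ as $x\to\infty$, so $W'$ attains its minimum on $[0,\infty)$. Every minimizer $b$ satisfies
\begin{equation}\label{bd}
g(b)-\delta b\ \ge\ \frac{\delta g(0)}{\lambda+\delta}+\lambda\int_0^b\Qb(y)\df y .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
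For (a) and (b), use \eqref{dyn} with $\sigma=\tau\wedge n$ and let $n\to\infty$. In (a), the surplus stays in $[0,b]$ until ruin, $gV_b'=MV_b$ on $[0,b]$, and $V_b'=1$ on $[b,\infty)$. In (b), the first two terms of \eqref{dyn} are nonnegative and the last two dominate the discounted dividends. For $\varphi(x)=x+C/\delta$ we have $M\varphi\ge\delta\varphi\ge g$.

For (c), note that $(C+\rho x)W'\ge gW'\ge\delta W$. Hence $W(x)\ge(1+\rho x/C)^{\delta/\rho}$ and $W'(x)\ge(\delta/C)(1+\rho x/C)^{\delta/\rho-1}\to\infty$. If $b$ minimizes $W'$, then $V_b'\ge1$ and $V_b(0)\ge1/W'(0)=g(0)/(\lambda+\delta)$. Inserting these bounds in $g(b)=V_b(0)K(b)+(K*V_b')(b)$ gives \eqref{bd}.
\end{proof}

\begin{thm}\label{bar}
Assume \eqref{growth} and (C), and let $b$ be the smallest minimizer of $W'$.
\begin{itemize}
\item[(i)] The barrier strategy at $b$ is optimal, and $V=V_b$ is concave.
\item[(ii)] $b=0$ if and only if $(\lambda+\delta)\Gamma\ge\lambda g(0)f$ on $(0,\infty)$.
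\item[(iii)] The threshold $d$ of Theorem~\ref{thr} is nondecreasing in $u_0$ and is at most $b$. It equals $b$ when $u_0\ge g(b)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) If $b>0$, we apply Lemma~\ref{env} to $W$ on $[0,b]$ with $h=0$. Suppose that $W(x)-ax$ has two maximizers in $[0,b]$. Then $a$ is the slope of a chord of $W$, so $a\ge W'(b)$. At a maximizer $x<b$ we also have $a\ge W'(x)$. Hence $ag\ge gW'=MW$ at every maximizer. At an interior local minimizer, $a=W'$ and $ag=MW$. Thus $W$ is concave on $[0,b]$. It follows that $V_b$ is concave with $V_b'\ge1$. This is also true if $b=0$.

By Lemma~\ref{basic}, it remains to show that $\Phi=gV_b'-MV_b\le0$. We have $\Phi=0$ on $[0,b]$. Suppose that $\Phi(x)>0$ for some $x>b$. Lemma~\ref{uni}, applied on $[b,x]$, gives $\Phi\ge0$ on $[0,x]$. The function $Z=V_b-W/W'(b)$ satisfies $Z(0)=0$ and $gZ'=\Phi+K*Z'$. So $Z'(x)>0$ by \eqref{pos}. But $Z'(x)=1-W'(x)/W'(b)\le0$, a contradiction.

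(ii) Let $\Phi_0=g-MV_0$, where $V_0(x)=x+g(0)/(\lambda+\delta)$. Then $\Phi_0(0)=0$ and $\Phi_0'=\lambda g(0)f/(\lambda+\delta)-\Gamma$. If $\Phi_0'\le0$, then $V\le V_0$ by Lemma~\ref{basic}(b). At $x=0$ this gives $W'(0)\le W'(b)$, so $b=0$. Conversely, if $b=0$, then $\Phi_0\le0$ by the proof of (i). Lemma~\ref{uni} then gives $\Phi_0(x)\ge\min\{0,\Phi_0(x')\}=\Phi_0(x')$ for $x<x'$, so $\Phi_0'\le0$.

(iii) The number $V_R(0)$ is nondecreasing in $u_0$ and at most $V(0)=1/W'(b)$. If $u_0\ge g(b)$, the barrier strategy started from $0$ respects the cap, so $V_R(0)=V(0)$. Now use \eqref{d}.
\end{proof}

\begin{rem}
For exponential claims and $g''+\alpha g'\le\alpha\delta$, the ratio $\Gamma/f$ is nondecreasing. So (ii) reduces to $(\lambda+\delta)(\lambda+\delta-g'(0))\ge\alpha\lambda g(0)$, which is the zero-barrier criterion of \cite{FVZZ}.
\end{rem}

\section{Necessity of the Conditions}\label{nec}

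The hypotheses of Proposition~\ref{cases}(a) and (b), like \eqref{old}, do not involve $\lambda$ and are unchanged when a constant is added to $g$. Their conclusions therefore hold for a whole family of models. Fix $\delta$, $Q$ and $g$. By the \emph{model $(\lambda,c)$} we mean the one with claim intensity $\lambda>0$ and premium rate $g+c$, where $c\ge0$. Consider two properties of $g$.
\begin{itemize}
\item[(B)] In every model $(\lambda,c)$, some barrier strategy is optimal for the unrestricted scheme.
\item[(T)] In every model $(\lambda,c)$ and for every cap $u_0>0$, some threshold strategy is optimal for the restricted scheme.
\end{itemize}

\begin{thm}\label{conv}
Assume \eqref{growth} and $f>0$ on $(0,\infty)$.
\begin{itemize}
\item[(i)] If $g'\le\delta$ and either (B) or (T) holds, then $(\delta-g')/f$ is nondecreasing.
\item[(ii)] If $f$ is log-convex and $g'\le\delta$, then
\[
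\mathrm{(B)}\iff\mathrm{(T)}\iff(\delta-g')/f\text{ is nondecreasing}.
\]
\item[(iii)] If $f(x)=\alpha e^{-\alpha x}$ and $g\in C^2[0,\infty)$, then
\[
\mathrm{(B)}\iff\mathrm{(T)}\iff g''+\alpha g'\le\alpha\delta\text{ on }[0,\infty).
\]
\item[(iv)] The tail $\Qb$ is log-convex if and only if (B) holds for every $g$ that satisfies \eqref{growth} and has $(\delta-g')/\Qb$ nondecreasing. The same is true with (T) in place of (B).
\end{itemize}
\end{thm}

The idea of the proof is that an optimal barrier cannot jump as the parameters vary. It must therefore pass through every level, and each level yields an inequality on $g$.

In a given model, call $b$ \emph{dominant} if $V_b(x)\ge V_{b'}(x)$ for all $x,b'\ge0$. Taking $x=0$ shows that a dominant level minimizes $W'$.

\begin{lem}\label{dom}
If (B) or (T) holds, then every model $(\lambda,c)$ has a dominant level.
\end{lem}

\begin{proof}
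An optimal barrier is dominant, so assume (T). Fix a model, and write $g$ for its premium rate. Let $J_n(x,d)$ be the value of the threshold strategy at $d$ under the cap $n$.

We first show that $J_n(x,d_n)\to V_b(x)$ whenever $d_n\to b<\infty$. Take $L\ge\max\{x,\sup_nd_n\}$ and $n>\max_{[0,L]}g$. If $x\le d_n$, the threshold and barrier strategies at $d_n$ coincide. Suppose $x>d_n$. In the absence of claims, the surplus falls to $d_n$ in a time $t_n=O(1/n)$, and the amount paid meanwhile is $x-d_n+O(1/n)$. A claim occurs by time $t_n$ with probability $O(1/n)$. The value after such a claim is bounded, by Lemma~\ref{basic}(b). Hence $J_n(x,d_n)=V_{d_n}(x)+O(1/n)$, and the convergence follows.

Now let $d_n$ be an optimal threshold for the cap $n$. Let $\sigma_d$ be the time at which the uncontrolled surplus reaches $d$. Formula \eqref{dyn} with $\varphi=W$ gives $\E_0[e^{-\delta\sigma_d};\sigma_d<\tau]=1/W(d)$. By the strong Markov property, for large $n$,
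\[
0<V_0(0)=J_n(0,0)\le J_n(0,d_n)\le\frac{d_n+C/\delta}{W(d_n)} .
\]
Since $W(d)/d\to\infty$, the sequence $(d_n)$ is bounded. Let $d_n\to b$ along a subsequence. Passing to the limit in $J_n(x,d_n)\ge J_n(x,b')$ shows that $b$ is dominant.
\end{proof}

\begin{lem}\label{sweep}
Let $(\lambda_\theta,c_\theta)$, $0\le\theta\le1$, be a continuous path of models, each with a dominant level. Let $W_\theta$ be the corresponding solution of \eqref{W}, and let $z>0$. Suppose that all minimizers of $W_0'$ are below $z$ and all minimizers of $W_1'$ are above $z$. Then $z$ minimizes $W_\theta'$ for some $\theta$.
\end{lem}

\begin{proof}
Let $A_-$ and $A_+$ be the sets of $\theta$ for which there is a dominant level in $[0,z]$ and in $[z,\infty)$, respectively. Both are nonempty, and together they cover $[0,1]$. By \eqref{bd} and \eqref{growth}, all dominant levels along the path lie in one compact set. The Neumann series shows that $W_\theta'(x)$ is jointly continuous, so $V_b(x)$ is continuous in $(\theta,b)$. Hence $A_-$ and $A_+$ are closed, and they have a common point $\theta$.

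For this $\theta$ there are dominant levels $b_-\le z\le b_+$, and necessarily $V_{b_-}=V_{b_+}$. Comparing derivatives gives $W_\theta'=W_\theta'(b_+)$ on $[b_-,b_+]$. Since $b_+$ minimizes $W_\theta'$, so does $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
In (ii)--(iv), the implications that lead to (B) and (T) follow from Proposition~\ref{cases} and Theorems~\ref{thr} and~\ref{bar}. For the other implications, Lemma~\ref{dom} allows us to use Lemma~\ref{sweep} along any path of models.

\emph{Step 1. Large premiums.} For $w\ge0$ put
\[
F_w(x)=g(x)-\delta x+wQ(x).
\]
For $w,c>0$, equation \eqref{W} in the model $(w\delta/c,c)$ reads
\[
(g+c)W'=\delta W+\frac{w\delta}{c}\,(\Qb+\Qb*W').
\]
Let $c\to\infty$. The following estimates are uniform for $(x,w)$ in bounded sets. Gronwall's inequality gives $W'=O(1/c)$. Substituting this in the equation gives $cW'=\delta+O(1/c)$, and so $W(x)=1+\delta x/c+O(c^{-2})$. Substituting once more gives
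\begin{equation}\label{exp}
\frac c\delta\,W'(x)=1+\frac{w-F_w(x)}{c}+O(c^{-2}).
\end{equation}
By \eqref{bd} with premium rate $g+c$, every minimizer $b$ of $W'$ satisfies
\[
g(b)-\delta b\ge-\frac{c\lambda}{\lambda+\delta}\ge-w .
\]
Together with \eqref{growth} and \eqref{exp}, this proves the following.
\begin{itemize}
\item[($*$)] Let $c_n\to\infty$ and $w_n\to w>0$, and let $b_n$ minimize $W'$ in the model $(w_n\delta/c_n,c_n)$. Then $(b_n)$ is bounded, and each of its limit points maximizes $F_w$ on $[0,\infty)$.
\end{itemize}
Fix $z>0$. Since $Q(z+1)>Q(z)$, we can choose $w_1>0$ with $F_{w_1}(z+1)>\max_{[0,z]}F_{w_1}$. By ($*$), for all large $c$, every minimizer of $W'$ in the model $(w_1\delta/c,c)$ is above $z$.

\emph{Step 2. Proof of (i) and (ii).} Here $F_0$ is nonincreasing. We claim that $z$ maximizes $F_w$ for some $w\ge0$. If $F_0(z)=F_0(0)$, take $w=0$. Otherwise choose $0<w_0<F_0(0)-F_0(z)$, so that $F_{w_0}(x)<F_{w_0}(0)$ for all $x\ge z$. By ($*$), for all large $c$, every minimizer of $W'$ in the model $(w_0\delta/c,c)$ is below $z$. Lemma~\ref{sweep} gives $w(c)$ between $w_0$ and $w_1$ such that $z$ minimizes $W'$ in the model $(w(c)\delta/c,c)$. Let $c\to\infty$ along a sequence on which $w(c)$ converges. Then ($*$) proves the claim.

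Put $\chi=F_0\circ Q^{-1}$ on $(0,1)$. As $z$ was arbitrary, the claim says that at every point some affine majorant of $\chi$ touches $\chi$. So $\chi$ is concave, and $(\delta-g')/f=-\chi'\circ Q$ is nondecreasing. This proves (i) and completes (ii).

\emph{Step 3. Proof of (iii).} In the model $(\lambda,0)$, inequality \eqref{bd} gives $\lambda\int_0^b\Qb\le\sup F_0<\infty$ for every minimizer $b$ of $W'$. So for large $\lambda$ all minimizers are below $z$. Join this model to one of the models at the end of Step 1. By Lemma~\ref{sweep}, $z$ minimizes $W'$ in some model $(\lambda,c)$.

As in \cite{FVZZ}, applying $\mathrm d/\mathrm dx+\alpha$ to \eqref{W} gives
\[
(g+c)W''+\{g'+\alpha(g+c)-\lambda-\delta\}W'-\alpha\delta W=0 .
\]
In particular $W\in C^3$. At the interior minimizer $z$ we have $W''(z)=0$ and $W'''(z)\ge0$. Differentiating the equation at $z$ yields
\[
\{g''(z)+\alpha g'(z)-\alpha\delta\}W'(z)=-(g(z)+c)W'''(z)\le0 .
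\]
This proves the required inequality for every $z>0$, and continuity gives it at $0$.

\emph{Step 4. Proof of (iv).} For $L>0$ let $g(x)=1+\delta\int_0^xQ(y\wedge L)\df y$. Then \eqref{growth} holds, $g'\le\delta$, and $(\delta-g'(x))/\Qb(x)=\delta\Qb(x\wedge L)/\Qb(x)$ is nondecreasing. If this $g$ has property (B) or (T), then (i) shows that $\Qb/f$ is nondecreasing on $(0,L)$. If this is so for every $L$, then $(\log\Qb)'=-f/\Qb$ is nondecreasing, and $\Qb$ is log-convex.
\end{proof}

\section{Examples}\label{ex}

The first two premium rates below were treated in \cite{FVZZ} for exponential claims.

\subsection{Constant Interest Model}

Let $g(x)=c+\rho x$ with $c>0$ and $0\le\rho<\delta$. Then $\Gamma=\delta-\rho+\lambda\Qb>0$, and
\[
\frac{\lambda\{Q(x)-Q(x-y)\}}{\Gamma(x)}=\frac{\Gamma(x-y)}{\Gamma(x)}-1 .
\]
So (C) holds whenever $\delta-\rho+\lambda\Qb$ is log-convex. Sums of log-convex functions are log-convex, so this covers every log-convex tail. Examples are mixtures of exponential laws, Pareto laws of the second kind, and gamma and Weibull laws with shape at most one. For these claims a threshold strategy is optimal under every cap, and a barrier strategy is optimal without a cap. This extends the exponential results of \cite{FW} and \cite{AT} in the range $\rho<\delta$.

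\subsection{Regressive Growth Model with Pareto Claims}

Let $g(x)=c+\eta e^{-\gamma x}$ and $f(x)=\kappa s^\kappa(s+x)^{-\kappa-1}$, with all constants positive. Then $f$ is log-convex and $g'<\delta$, so Theorem~\ref{conv}(ii) applies. Put $A=\gamma s-\kappa-1$. The ratio $(\delta-g')/f$ is a positive multiple of $(\delta+\eta\gamma e^{-\gamma x})(s+x)^{\kappa+1}$. It is nondecreasing if and only if $\eta\gamma(A+t)e^{-t}\le(\kappa+1)\delta$ for all $t=\gamma x\ge0$. This is equivalent to
\begin{equation}\label{pareto}
\frac{(\kappa+1)\delta}{\eta\gamma}\ \ge\ \begin{cases}A,&A\ge1,\\ e^{A-1},&A<1.\end{cases}
\end{equation}
Under \eqref{pareto}, threshold and barrier strategies are optimal for all $\lambda$, $c$ and $u_0$. If \eqref{pareto} fails, there are $\lambda$ and $c$ for which no barrier strategy is optimal. There are then also $\lambda$, $c$ and $u_0$ for which no threshold strategy is optimal.

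\subsection{A Concave Premium with No Optimal Barrier}\label{counter}

Let $\lambda=\delta=1$, $f(x)=e^{-x}$ and
\[
g(x)=\tfrac32+\tfrac98(x\wedge L),\qquad L=\tfrac85 .
\]
Then $V_0(x)=x+\frac34$. The function $\Phi=g-MV_0$ equals $x/8-(1-e^{-x})/4$ on $[0,L]$. It is convex there and decreasing on $[L,\infty)$. We have $\Phi(0)=0$, $\Phi(1)<-0.03$ and
\[
0<\Phi(L)=\tfrac14\big(e^{-8/5}-\tfrac15\big)<0.001 .
\]
Hence $\Phi(x)\le-0.03x$ on $[0,1]$, and $\Phi<0.001$ everywhere.

Let $Z=V_0-W/W'(0)$, so that $Z(0)=0$ and $gZ'=\Phi+K*Z'$. Since $g<3$ on $[0,1]$, applying \eqref{pos} to $-\Phi$ gives $Z'(x)\le-0.01x$ there. Thus $Z(1)\le-0.005$. If $Z'$ had a first zero $x>1$, then $K\ge1$ would give $0\le\Phi(x)+Z(1)<0$. So $Z'<0$, that is, $W'>W'(0)$, on $(0,\infty)$. Every positive barrier is therefore worse than the zero barrier at initial surplus $0$.

From initial surplus $L$, pay at rate $g(L)$ until the first claim and use the zero barrier afterwards. The value is
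\[
\frac12\Big\{g(L)+\int_0^LV_0(L-y)\df Q(y)\Big\}=V_0(L)+\frac{\Phi(L)}2>V_0(L).
\]
Hence no barrier strategy is optimal.

Here $f$ is convex and decreasing. The premium rate is bounded, nondecreasing and concave, with $g'\le\lambda+\delta$ and $g>\lambda\E Y_1$. The example therefore meets the hypotheses of Theorems 4.5 and 4.6 in the arXiv version of \cite{MP}, with zero penalty, and shows that they do not imply barrier optimality.

\section{Conclusions and Remarks}\label{concl}

Under \eqref{growth} and (C), threshold and barrier strategies solve the two dividend problems in the PDCP model. For log-convex claim densities and $g'\le\delta$, monotonicity of $(\delta-g')/f$ is the weakest sufficient condition that does not involve the claim intensity, the premium level or the cap. For exponential claims and $g\in C^2$, the same is true of $g''+\alpha g'\le\alpha\delta$.

The converse has two limits. It concerns the whole family of models $(\lambda,c)$, and we do not claim that (C) is necessary in a single model. Its threshold part uses large caps, so it does not settle the exact condition when only caps below $\inf g$ are allowed. It would also be of interest to characterize (B) for densities that are not log-convex, and to extend Lemma~\ref{env} to a surplus with a diffusion term.

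\appendix
\section{Appendix}

\begin{lem}\label{uni}
Assume (C), and let $0\le x_1<x_2$. Let $\varphi:[0,x_2]\to[0,\infty)$ be continuous and concave, and affine with slope $a\ge0$ on $[x_1,x_2]$. Then $\Phi=ag-M\varphi$ satisfies
\[
\Phi(x)\ge\min\{\Phi(x_1),\Phi(x_2)\},\qquad x_1\le x\le x_2 .
\]
\end{lem}

\begin{proof}
By concavity there is a measure $\mu$ on $(0,x_1]$ with $\varphi'(z)=a+\mu((z,x_1])$ for $0<z<x_2$. It satisfies $\int y\,\mu(\mathrm dy)=\varphi(x_1)-\varphi(0)-ax_1<\infty$. For $x\in[x_1,x_2]$, formula \eqref{M} and Tonelli's theorem give
\[
M\varphi(x)=\varphi(0)K(x)+a\int_0^xK(s)\df s+\int\mu(\mathrm dy)\int_{x-y}^xK(s)\df s .
\]
The innermost integral has derivative $-\lambda\{Q(x)-Q(x-y)\}\le0$ in $x$. By Tonelli's theorem again, $\Phi$ is absolutely continuous on $[x_1,x_2]$, and almost everywhere
\[
\Phi'=\lambda m-a\Gamma,\qquad m(x)=\varphi(0)f(x)+\int\{Q(x)-Q(x-y)\}\,\mu(\mathrm dy)\ \ge0 .
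\]
Dividing the ratio in (C1) by $y$ and letting $y\downarrow0$ shows that $f/k$ is nonincreasing. Since $\mu$ is carried by $(0,x_1]$, (C1) now shows that $m/k$ is nonincreasing on $(x_1,x_2)$.

Take $x<x'$ in $(x_1,x_2)$, outside the exceptional null sets, and suppose $\Phi'(x)<0$. By (C2),
\[
\frac{a\Gamma^+(x')}{k(x')}\ge\frac{a\Gamma^+(x)}{k(x)}>\frac{\lambda m(x)}{k(x)}\ge\frac{\lambda m(x')}{k(x')}\ge0 .
\]
Hence $\Gamma(x')>0$ and $\Phi'(x')<0$. So $\Phi$ is first nondecreasing and then decreasing on $[x_1,x_2]$, where either part may be absent. The assertion follows.
\end{proof}

\begin{lem}\label{env}
Assume (C). Let $I=[0,L]$ or $I=[0,\infty)$, and let $v:I\to[0,\infty)$ be bounded, continuous and nondecreasing. Let $h$ be a real function on $[0,\infty)$. Suppose that for every $a\ge0$:
\begin{itemize}
\item[(a)] if $v(x)-ax$ has more than one maximizer in $I$, then $ag+h(a)\ge Mv$ at each of them;
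\item[(b)] $ag+h(a)\le Mv$ at every local minimizer of $v(x)-ax$ in the interior of $I$.
\end{itemize}
Then $v$ is concave.
\end{lem}

\begin{proof}
Let $\hat v$ be the least concave majorant of $v$ on $I$. It is continuous, nondecreasing and at most $\sup v$. It agrees with $v$ at the finite endpoints of $I$, and it is affine on each component of the open set $\{\hat v>v\}$. If $I=[0,\infty)$, then $\hat v-v\to0$ at infinity.

Suppose that $v$ is not concave. Then $\hat v-v$ attains a maximum $\varepsilon>0$ at a point $x_0$, which lies in a component $(x_1,x_2)$ of $\{\hat v>v\}$. This component is bounded. Otherwise $\hat v$ would be affine and bounded, hence constant, on $[x_1,\infty)$, and $v(x_0)\ge v(x_1)=\hat v(x_1)=\hat v(x_0)$.

Let $a\ge0$ be the slope of $\hat v$ on $[x_1,x_2]$. The line extending this segment lies above $v$ on $I$ and touches $v$ at $x_1$ and $x_2$. So both points maximize $v(x)-ax$. Since $\hat v\ge v$, with equality at $x_i$, hypothesis (a) and the first expression in \eqref{M} give
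\[
ag(x_i)+h(a)\ge Mv(x_i)\ge M\hat v(x_i),\qquad i=1,2 .
\]
Lemma~\ref{uni} with $\varphi=\hat v$ then gives $ag(x_0)+h(a)\ge M\hat v(x_0)$.

On $(x_1,x_2)$, the function $v(x)-ax$ differs from $v-\hat v$ by a constant. So $x_0$ is a local minimizer of it, and (b) gives $ag(x_0)+h(a)\le Mv(x_0)$. Therefore
\[
0\ge M(\hat v-v)(x_0)\ge(\lambda+\delta)\varepsilon-\lambda\varepsilon=\delta\varepsilon>0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fix}]
Write $\beta=\lambda+\delta$.

\emph{Step 1. The fixed point.} For $\varphi\in\mathcal E$, the function $R_\varphi$ is continuous and nondecreasing, with values in $[0,\lambda u_0/\delta]$. Hence $0\le T\varphi\le u_0/\delta$. A control that is feasible from $x$ is feasible from any $x'>x$, and it produces a higher path from there. So $T\varphi$ is nondecreasing. With $u=0$ the path moves from $x$ to $x'$ in time $t=\int_x^{x'}\mathrm dz/g(z)$. Thus $T\varphi(x)\ge e^{-\beta t}T\varphi(x')$, and
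\[
0\le T\varphi(x')-T\varphi(x)\le\frac{\beta u_0}{\delta}\int_x^{x'}\frac{\mathrm dz}{g(z)} .
\]
So $T\varphi$ is locally Lipschitz and belongs to $\mathcal E$. Also $\|T\varphi_1-T\varphi_2\|_\infty\le(\lambda/\beta)\|\varphi_1-\varphi_2\|_\infty$. Since $\mathcal E$ is complete, $T$ has a unique fixed point $v$.

\emph{Step 2. The two inequalities.} Splitting the integral in \eqref{T} at time $t$ and concatenating controls gives
\begin{equation}\label{dpp}
v(x)=\sup_u\Big\{\int_0^te^{-\beta s}\{u(s)+R_v(\xi(s))\}\df s+e^{-\beta t}v(\xi(t))\Big\}.
\end{equation}
Let $\bar u\in[0,u_0]$ be the average of $u$ over $[0,t]$. As $t\downarrow0$, uniformly over feasible controls, $\xi(t)-x=t(g(x)-\bar u)+o(t)$, and the integral in \eqref{dpp} equals $t(\bar u+R_v(x))+o(t)$. Recall that $Mv=\beta v-R_v$.

Under the hypothesis of (a), the expression being maximized in \eqref{dpp} is at most
\begin{equation}\label{first}
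v(x)+t\{(g(x)-\bar u)a+\bar u-Mv(x)\}+o(t).
\end{equation}
Hence $0\le t\{H(x,a)-Mv(x)\}+o(t)$, which proves (a).

Under the hypothesis of (b), that expression is at least \eqref{first}. Since $x>0$, every constant control $\bar u\in[0,u_0]$ is feasible for a short time, and it can be continued by $u=0$. Hence $(g(x)-\bar u)a+\bar u\le Mv(x)$ for all such $\bar u$, which proves (b).
\end{proof}

\end{document}
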